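\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{Semiglobally P\L{} functions are nonlinear least-squares,\\
and one vector field shows why}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Boumal, Criscitiello and Rebjock showed that a global Polyak--\L{}ojasiewicz
inequality forces a smooth function on a complete contractible manifold to equal
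$f^*+\|\phi\|^2$ for some submersion $\phi$. Sontag extended their theorem to the
semiglobal inequality. We give a short proof of the extended theorem. An elementary
estimate shows that integrals along the negative gradient flow depend smoothly on
the initial point. One such integral gives the end-point map. Another gives an
explicit vector field whose flow identifies the manifold with the normal bundle of
the minimizer set, and $f-f^*$ with half the Hessian form. This identification does
not need contractibility. The proof uses no invariant manifold theory, no Morse
lemma and no Palais--Cerf theorem, and it yields the Morse--Bott property along the
way.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why look for another proof?}

The Polyak--\L{}ojasiewicz (P\L{}) inequality was introduced to obtain rates for
gradient methods \cite{Polyak}, but it also determines the shape of a function.
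Boumal, Criscitiello and Rebjock \cite{BCR} proved that a smooth globally P\L{}
function on a complete contractible manifold is a sum of squares of coordinates,
up to a constant and a diffeomorphism. Sontag \cite{Sontag} showed that it is enough
to have a P\L{} inequality on each sublevel set. This brings in continuous-time LQR
and logistic regression.

The existing argument is long. It quotes a theorem of Rebjock and Boumal \cite{RB}
to see that the minimizers form a Morse--Bott manifold. It then quotes a theorem of
Falconer \cite{Falconer}, which rests on invariant manifold theory \cite{HPS}, to
see that the limit of a gradient trajectory is a smooth function of its initial
point. One fiber of this limit map is straightened using the Morse lemma, the
Palais--Cerf theorem and a rescaled gradient flow. Finally, the other fibers are
carried to that one by horizontal transport. Both proofs in \cite{Sontag} depend on
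this whole chain: one adapts it, and the other reduces to the theorem of \cite{BCR}.

A quadratic shows one source of the difficulty, and a way around it. For
$f=x_1^2+2x_2^2$ the negative gradient flow is
$\Phi^t(x)=(e^{-2t}x_1,e^{-4t}x_2)$. Almost all trajectories reach the origin
tangent to the same axis, so they are not the rays of any smooth coordinate system.
However, the cost accumulated along a trajectory is isotropic:
\[
  2\int_0^\infty f(\Phi^t(x))\,dt \ =\ \tfrac12\,(x_1^2+x_2^2).
\]
The gradient of this function is the radial vector field. We show that the same
integral supplies the rays in general.

\subsection{Setting and notation}

Throughout, $\M$ is a connected, complete Riemannian $n$-manifold without boundary,
and smooth means $C^\infty$. We fix a smooth $f\colon\M\to\R$ with
$f^*:=\inf f>-\infty$, and put $h:=f-f^*$ and $S:=\{h=0\}$. The standing hypothesis
is the \emph{semiglobal} P\L{} inequality:
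\begin{equation}
  \text{for each $\rho>0$ there is $c_\rho>0$ such that }\
  \|\nabla f\|^2\ \ge\ c_\rho\,h \ \text{ on } \{h\le\rho\}.
  \tag{sgl}\label{eq:sgl}
\end{equation}
The theorems of \cite{Sontag} are stated under the condition
$\|\nabla f\|\ge\alpha(h)$, where $\alpha$ is continuous, positive on $(0,\infty)$,
and satisfies $\liminf_{s\downarrow0}\alpha(s)^2/s>0$. That condition gives
\eqref{eq:sgl} with $c_\rho=\inf_{0<s\le\rho}\alpha(s)^2/s$.

We write $\Phi^t$ for the flow of $-\nabla f$. At $p\in S$, the Hessian
$H_p:=\nabla^2f(p)$ is a symmetric operator on $T_p\M$. Since $p$ is a minimizer,
\[
  H_p\succeq0,\qquad \Phi^t(p)=p,\qquad D\Phi^t(p)=e^{-tH_p}.
\]

\subsection{Summary of the argument}

We prove the main theorem of \cite{Sontag}, numbered 4.3 there, with all of its
clauses (Theorem~\ref{thm:main}). It contains \cite[Thm.~1.2]{BCR} as a special
case. There are three preparatory steps.
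\begin{enumerate}
\item[(P1)] Trajectories converge exponentially fast, while near $S$ the derivatives
of the flow grow at an arbitrarily small exponential rate. Together these facts make
integrals along trajectories smooth.
\item[(P2)] In particular, the end-point map $\pi=\lim_{t\to\infty}\Phi^t$ is a
smooth retraction. So its image $S$ is a manifold.
\item[(P3)] The gradient of $2\int_0^\infty h\circ\Phi^t\,dt$ along the fibers of
$\pi$ behaves like a radial vector field, for which $h$ is homogeneous of degree two.
\end{enumerate}
The normal form is then the map that sends a point to the initial velocity of the
ray through it (Theorem~\ref{thm:bundle}).

\subsection{Relation to earlier work}

The closest earlier work in method concerns \emph{Euler-like} vector fields.
Bursztyn, Lima and Meinrenken \cite[\S2.3]{BLM} showed that such a field determines
a tubular neighborhood. Meinrenken \cite[\S4.2]{Meinrenken} derived the local
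Morse--Bott lemma from an Euler-like field for which the function is homogeneous of
degree two. The proof of Theorem~\ref{thm:bundle} follows their method, including
the rescaling and formula \eqref{eq:L}. We write it out in full. For a single
minimizer, a related global construction glues the radial field of a Morse chart to
the normalized gradient \cite[App.~A.5]{ZCYZ}. Other global normal forms are surveyed
in \cite[\S1.6]{BCR}.

The remaining tools are also classical. Lemma~\ref{lem:traj} is the argument of
\L{}ojasiewicz \cite{Loj} and Polyak \cite{Polyak}, and it is the first step in
\cite{BCR,Sontag} too. The growth bound for higher derivatives of a flow is standard
(see \cite{Eldering}). So is the use of Landau--Kolmogorov interpolation to improve
uniform convergence to smooth convergence. The chart that linearizes a retraction is
H.~Cartan's \cite{Cartan}; see also \cite{Holmes} for the fact that smooth retracts
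are submanifolds. Integrals along trajectories are the usual way to build converse
Lyapunov functions \cite{Massera}.

We have not seen two features elsewhere. The first is the order of the steps:
smoothness of $\pi$ is proved directly, before anything is known about the structure
of $S$. The second is formula \eqref{eq:E}, which gives a global Euler-like field
compatible with both $f$ and $\pi$.

\section{The two imported facts, neither of which involves $f$}
\label{sec:facts}

Besides calculus on manifolds, the Hopf--Rinow theorem and the basic theory of
ordinary differential equations, we use the following.
\begin{enumerate}
\item[(F1)] A smooth vector bundle over a contractible manifold is trivial
\cite[Cor.~6.9]{BottTu}.
\item[(F2)] If $\Sigma$ is a contractible smooth $m$-manifold without boundary and
$k\ge1$, then $\Sigma\times\R^k$ is diffeomorphic to $\R^{m+k}$. This follows from
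\cite{McMillan,Stallings,Luft} and the Poincar\'e conjecture; see
\cite[Thm.~1.3]{BCR} for this formulation.
\end{enumerate}
Both appear only in the proof of Theorem~\ref{thm:main}. Fact (F2) is deep. As in
\cite{BCR,Sontag}, it serves only for the final clause, that $\M$ is diffeomorphic
to $\R^n$. It cannot be avoided there: that clause, applied to $f(s,z)=\|z\|^2$ on
$\Sigma\times\R^k$ with a complete product metric, is (F2).

\section{Preliminaries under (sgl)}
\label{sec:prelim}

\subsection{(P1): trajectories, and integrals along them}

\begin{lem}[Convergence of trajectories]\label{lem:traj}
For each $x\in\M$, the trajectory $\Phi^t(x)$ exists for all $t\ge0$ and converges
to a point $\pi(x)=\Phi^\infty(x)$ of $S$. If $h(x)\le\rho$, then for
$0\le t\le\infty$,
\begin{equation}\label{eq:traj}
  h(\Phi^t(x))\le e^{-c_\rho t}\,h(x),\qquad
  \dist\bigl(x,\Phi^t(x)\bigr)\le2\sqrt{h(x)/c_\rho}\,.
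\end{equation}
\end{lem}

\begin{proof}
Points of $S$ are equilibria, so we may assume $x\notin S$, and then
$\eta(t):=h(\Phi^t(x))$ stays positive. It is nonincreasing, so \eqref{eq:sgl} gives
\[
  \eta'=-\|\nabla f\|^2\le-c_\rho\,\eta,\qquad
  -(\sqrt\eta\,)'=\frac{\|\nabla f\|^2}{2\sqrt\eta}
  \ge\frac{\sqrt{c_\rho}}{2}\,\|\nabla f\|.
\]
The second inequality bounds the length of the trajectory by $2\sqrt{h(x)/c_\rho}$.
As $\M$ is complete, the trajectory exists for all $t\ge0$ and converges. The first
inequality gives the decay of $h$, so the limit lies in $S$.
\end{proof}

Thus $\pi$ maps $\M$ onto $S$, fixes $S$ pointwise, and satisfies
$\pi\circ\Phi^t=\pi$. The next lemma is the only other estimate we need.

\begin{lem}[Smoothness of integrals]\label{lem:smooth}
Let $u\colon\M\to\R$ be smooth and vanish on $S$. Then
$\int_0^\infty u\circ\Phi^t\,dt$ converges locally uniformly, together with its
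derivatives of every order. It therefore defines a smooth function, which may be
differentiated under the integral sign.
\end{lem}

\begin{proof}
Put $u_t:=u\circ\Phi^t$ and fix $r\ge1$. We show that each point of $\M$ has a
neighborhood on which the derivatives of $u_t$ of order at most $r$ decay uniformly
and exponentially. It is enough to do this at points $p\in S$, because
$u_{t+T}=u_t\circ\Phi^T$ and every trajectory converges to such a point.

Let $a:=c_1/2$ and $\varepsilon:=a/(r+1)^2$. Work in normal coordinates at $p$, with
Euclidean norm $|\cdot|$, and write $X:=-\nabla f$. Since $DX(p)=-H_p\preceq0$, there
is a closed coordinate ball $K$ about $p$ on which $h\le1$ and
\begin{equation}\label{eq:onesided}
  v^\top DX\,v\ \le\ \varepsilon|v|^2\qquad\text{for all }v\in\R^n.
\end{equation}
By \eqref{eq:traj}, there is an open ball $B$ about $p$ whose forward trajectories
stay in $K$. Below, $C$ denotes constants independent of $x\in B$ and $t\ge0$.

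\emph{The values decay.} The function $u$ is Lipschitz on $K$ and vanishes at
$\pi(x)=\pi(\Phi^t(x))$. So \eqref{eq:traj} gives
\begin{equation}\label{eq:decay}
  |u_t(x)|\ \le\ C\dist\bigl(\Phi^t(x),\pi(x)\bigr)
  \ \le\ C\sqrt{h(\Phi^t(x))}\ \le\ Ce^{-at}.
\end{equation}

\emph{The derivatives grow slowly.} We claim that
$|\partial^\beta\Phi^t(x)|\le Ce^{j\varepsilon t}$ for each multi-index $\beta$ of
order $j$, where $1\le j\le r+1$. The vector $Y(t):=\partial^\beta\Phi^t(x)$ solves
\[
  Y'=DX(\Phi^t(x))\,Y+R(t).
\]
If $j=1$, then $R=0$. If $j\ge2$, each term of $R$ is a derivative of $X$, bounded on
$K$, multiplied by two or more derivatives of $\Phi^t$ whose orders are positive and
add up to $j$. By induction, $|R(t)|\le Ce^{j\varepsilon t}$. In either case
\eqref{eq:onesided} and variation of constants give
\[
  |Y(t)|\ \le\ e^{\varepsilon t}|Y(0)|+\int_0^te^{\varepsilon(t-s)}|R(s)|\,ds
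  \ \le\ Ce^{j\varepsilon t},
\]
as claimed. By the chain rule,
\begin{equation}\label{eq:growth}
  |\partial^\beta u_t(x)|\ \le\ Ce^{(r+1)\varepsilon t}\qquad(|\beta|\le r+1).
\end{equation}

\emph{Hence the derivatives decay.} Let $|\beta|\le r$, let $x$ lie in the ball
$\frac12B$, and let $0<\delta\le\delta_0$, with $\delta_0$ small and fixed. Consider
the iterated difference quotient of $u_t$ at $x$, with step $\delta$, that
corresponds to $\partial^\beta$. By \eqref{eq:decay}, its size is at most
$C\delta^{-r}e^{-at}$. It is also an average of $\partial^\beta u_t$ over points
within $r\delta$ of $x$. So \eqref{eq:growth} gives
\[
  |\partial^\beta u_t(x)|\ \le\ C\delta^{-r}e^{-at}+C\delta\,e^{(r+1)\varepsilon t},
\]
with $C$ independent of $\delta$. Take $\delta=\delta_0e^{-(r+2)\varepsilon t}$.
Since $a=r(r+2)\varepsilon+\varepsilon$, both terms are constant multiples of
$e^{-\varepsilon t}$.
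\end{proof}

\subsection{(P2): the end-point map, and the minimizer set}

For $p\in S$, let $P_p$ be the orthogonal projection of $T_p\M$ onto $\ker H_p$.
Diagonalizing $H_p$ shows that
\begin{equation}\label{eq:spectral}
  \lim_{t\to\infty}e^{-tH_p}=P_p,\qquad
  2\int_0^\infty e^{-tH_p}H_p\,e^{-tH_p}\,dt=I-P_p.
\end{equation}

\begin{prop}[The end-point map]\label{prop:pi}
The set $S$ is a connected, properly embedded smooth submanifold, say of dimension
$m$ and codimension $k$, and $\pi\colon\M\to S$ is a smooth submersion. For each
$p\in S$ we have $D\pi(p)=P_p$, and there are coordinates
$(s,z)\in\R^m\times\R^k$, centered at $p$ and ranging over a product of balls, in
which $\pi(s,z)=(s,0)$.
\end{prop}

\begin{proof}
For every smooth $g\colon\M\to\R$,
\[
  g\circ\Phi^T\ =\ g-\int_0^T\langle\nabla g,\nabla f\rangle\circ\Phi^t\,dt,
\]
and $\langle\nabla g,\nabla f\rangle$ vanishes on $S$. By Lemma~\ref{lem:smooth},
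$g\circ\pi$ is smooth and $g\circ\Phi^T$ converges to it with all derivatives. Since
$g$ is arbitrary, $\pi\colon\M\to\M$ is smooth, and
$D\pi(p)=\lim_{T\to\infty}e^{-TH_p}=P_p$ for $p\in S$.

In a chart centered at $p$, write $P:=P_p$ and set
\[
  \kappa(x)\ :=\ P\pi(x)+(I-P)\bigl(x-\pi(x)\bigr).
\]
Then $D\kappa(0)=P^2+(I-P)^2=I$, and $\pi\circ\pi=\pi$ gives
$\kappa\circ\pi=P\pi=P\kappa$. So $\kappa$ is a chart near $p$ in which $\pi$ is the
linear map $P$. The splitting $\R^n=\im P\oplus\ker P$ gives the coordinates $(s,z)$.

In these coordinates $S$, the fixed-point set of $\pi$, is $\{z=0\}$. Also
$S=\pi(\M)$ is connected, so its dimension is constant, and $S=\{h=0\}$ is closed, so
it is properly embedded. The coordinates show that $\pi\colon\M\to S$ is a submersion
near $S$. It is one at every $x$, because $\pi=\pi\circ\Phi^t$, the map $\Phi^t$ is a
local diffeomorphism, and $\Phi^t(x)\to\pi(x)$.
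\end{proof}

In particular $T_pS=\im D\pi(p)=\ker H_p$. The normal space is therefore
$N_pS=\ker D\pi(p)$, and $H_p$ is positive definite on it. This is the Morse--Bott
property.

\subsection{(P3): the radial vector field}

Let $\Pi(x)$ be the orthogonal projection of $T_x\M$ onto $\ker D\pi(x)$, and define
\begin{equation}\label{eq:E}
  V\ :=\ 2\int_0^\infty h\circ\Phi^t\,dt,\qquad E\ :=\ \Pi\,\nabla V.
\end{equation}
The function $V$ is smooth by Lemma~\ref{lem:smooth}, and $\Pi$ is smooth because
$\pi$ is a submersion. So $E$ is a smooth vector field on $\M$.

\begin{lem}[Properties of $E$]\label{lem:E}
We have $D\pi[E]=0$ and $Dh[E]=2h$ on $\M$. At each $p\in S$ we have $E(p)=0$ and
$DE(p)=I-P_p$.
\end{lem}

\begin{proof}
The first identity holds by the definition of $\Pi$. Differentiating
$\pi\circ\Phi^t=\pi$ and $V\circ\Phi^t=2\int_t^\infty h\circ\Phi^s\,ds$ at $t=0$
gives $\Pi\nabla f=\nabla f$ and $\langle\nabla f,\nabla V\rangle=2h$. Hence
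\[
  Dh[E]=\langle\nabla f,\Pi\nabla V\rangle=\langle\nabla f,\nabla V\rangle=2h.
\]
A point $p\in S$ minimizes $V$, so $\nabla V(p)=0$ and $E(p)=0$. The Hessian of
$h\circ\Phi^t$ at $p$ is $e^{-tH_p}H_pe^{-tH_p}$, so $\nabla^2V(p)=I-P_p$ by
\eqref{eq:spectral}. Thus $DE(p)=\Pi(p)\nabla^2V(p)=(I-P_p)^2=I-P_p$.
\end{proof}

\section{The normal form theorems}
\label{sec:main}

Let $NS$ denote the total space of the normal bundle of $S$.

\begin{thm}[Normal form on the normal bundle]\label{thm:bundle}
Under \eqref{eq:sgl}, there is a diffeomorphism $L\colon\M\to NS$ such that, for all
$x\in\M$,
\[
  L(x)\in N_{\pi(x)}S\qquad\text{and}\qquad
  f(x)=f^*+\tfrac12\bigl\langle L(x),H_{\pi(x)}L(x)\bigr\rangle.
\]
\end{thm}

\begin{proof}
\emph{Dilations.} By Lemma~\ref{lem:E}, along the trajectory of $E$ through $x$ the
map $\pi$ is constant and $h$ equals $e^{2t}h(x)$. On a bounded time interval we
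therefore have $h\le\rho$ for some $\rho$. By \eqref{eq:traj}, the trajectory then
stays in the compact ball of radius $2\sqrt{\rho/c_\rho}$ about $\pi(x)$. So $E$ is
complete.

For $\tau>0$ let $\lambda_\tau$ be the flow of $E$ at time $\log\tau$, which is a
diffeomorphism of $\M$, and put $\lambda_0:=\pi$. Then
\[
  \lambda_\tau\circ\lambda_\sigma=\lambda_{\tau\sigma},\qquad
  \pi\circ\lambda_\tau=\pi,\qquad h\circ\lambda_\tau=\tau^2h.
\]
The last two identities and \eqref{eq:traj} show that $\lambda_\tau(x)\to\pi(x)$ as
$\tau\downarrow0$. Wherever the derivative exists, define
\begin{equation}\label{eq:L}
  L(x)\ :=\ \frac{d}{d\tau}\Big|_{\tau=0^+}\lambda_\tau(x)\ \in\ T_{\pi(x)}\M.
\end{equation}
For $\sigma>0$, it exists at $x$ if and only if it exists at $\lambda_\sigma(x)$, and
\begin{equation}\label{eq:homog}
  L(\lambda_\sigma(x))=\sigma L(x).
\end{equation}

\emph{Near a point $p\in S$.} Use the coordinates of Proposition~\ref{prop:pi}. In
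them the normal space at $(s,0)$ is $\ker D\pi=\{0\}\times\R^k$, so they give
coordinates on $NS$ as well. By Lemma~\ref{lem:E} and Taylor's formula,
\[
  E(s,z)=\bigl(0,\ z+A(s,z)[z,z]\bigr),
\]
where $A$ is a smooth family of bilinear maps. Consider the equation
\[
  \frac{dw}{d\tau}=A(s,\tau w)[w,w],\qquad w(1)=z,
\]
with $s$ as a parameter. It is smooth, also at $\tau=0$, and for $z=0$ its solution
is $w\equiv0$. So for $(s,z)$ in an open neighborhood $O_p$ of the origin the
solution exists on $[0,1]$, and the flow map $(s,z)\mapsto(s,w(0))$ is a
diffeomorphism from $O_p$ onto an open neighborhood of the origin.

The curve $y(\tau):=\tau w(\tau)$ satisfies $\tau y'=y+A(s,y)[y,y]$ and $y(1)=z$.
This says that $\lambda_\tau(s,z)=(s,\tau w(\tau))$ for $0\le\tau\le1$. Hence
$L(s,z)$ exists and is the normal vector $(0,w(0))$ at $(s,0)$. So $L$ maps $O_p$
diffeomorphically onto an open subset of $NS$ containing the zero vector at $p$.

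\emph{On all of $\M$.} Given $x$, choose $\sigma>0$ with
$\lambda_\sigma(x)\in O_{\pi(x)}$. Near $x$ we have
$L=\sigma^{-1}L\circ\lambda_\sigma$ by \eqref{eq:homog}. So $L$ is defined everywhere
and is a local diffeomorphism into $NS$.

If $L(x)=L(x')$, then $\pi(x)=\pi(x')=:p$. For small $\sigma$, the points
$\lambda_\sigma(x)$ and $\lambda_\sigma(x')$ lie in $O_p$ and have the same image
under $L$. They are therefore equal, and $x=x'$. If $v\in N_pS$, then for small
$\sigma$ we have $\sigma v=L(x)$ for some $x\in O_p$, and so
$v=L(\lambda_{1/\sigma}(x))$. Thus $L$ is a diffeomorphism.

Finally, the Taylor expansion of $h$ at its minimizer $\pi(x)$ gives
\[
  h(x)\ =\ \lim_{\tau\downarrow0}\frac{h(\lambda_\tau(x))}{\tau^2}
  \ =\ \tfrac12\bigl\langle L(x),H_{\pi(x)}L(x)\bigr\rangle.\qedhere
\]
\end{proof}

\begin{thm}[Least-squares form; Theorem 4.3 of \cite{Sontag}]\label{thm:main}
Assume \eqref{eq:sgl}. Then $S$ is a connected, properly embedded smooth submanifold
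of $\M$. Let $k$ be its codimension and $\pi$ the end-point map of the negative
gradient flow.
\begin{enumerate}
\item[(a)] Over each contractible open set $U\subseteq S$ there is a diffeomorphism
$\psi=(\pi,\phi)\colon\pi^{-1}(U)\to U\times\R^k$ such that $f=f^*+\|\phi\|^2$ on
$\pi^{-1}(U)$. In particular, $\phi$ is a submersion.
\item[(b)] If $\M$ is contractible, one may take $U=S$, so that $\psi$ is defined on
all of $\M$.
\item[(c)] If $\M$ is contractible and $f$ is not constant, then $\M$ is
diffeomorphic to $\R^n$.
\end{enumerate}
\end{thm}

\begin{proof}
The statement about $S$ is in Proposition~\ref{prop:pi}. By (F1), $NS$ has a smooth
frame over $U$. Apply Gram--Schmidt to make it orthonormal for the inner products
$\frac12\langle\,\cdot\,,H_p\,\cdot\,\rangle$, and let $\phi(x)$ be the coordinate
vector of $L(x)$ in this frame. Then (a) is Theorem~\ref{thm:bundle} restricted to
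$U$. A retract of a contractible space is contractible, which gives (b). In (c), the
function $\|\phi\|^2$ is not identically zero, so $k\ge1$ and (F2) applies to
$S\times\R^k$.
\end{proof}

This completes the proof. Theorem 4.1 of \cite{Sontag} is the case in which $S$ is a
point. Theorem 4.2 there follows from (a) by using $\phi$ to identify $\R^k$ with one
fiber of $\pi$. Table~\ref{tab:compare} lists what has replaced each part of the
earlier argument.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.23\textwidth}p{0.36\textwidth}p{0.31\textwidth}}
\hline
Step & In \cite{BCR,Sontag} & Here\\
\hline
Trajectories converge & \L{}ojasiewicz's argument & the same, Lemma~\ref{lem:traj}\\
$\pi$ is smooth & a continuity argument, then Falconer's theorem
  \cite{Falconer,HPS} & Lemma~\ref{lem:smooth}\\
$S$ is Morse--Bott & quoted from \cite{RB} & read off from $D\pi(p)=P_p$\\
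Normal form on a fiber & Morse lemma, Palais--Cerf theorem, rescaled gradient flow &
  the flow of $E$, Theorem~\ref{thm:bundle}\\
Matching the fibers & horizontal transport preserving $f$ & a frame of $NS$\\
$\M\cong\R^n$ & (F2) & the same\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{What else the argument gives, and where it stops}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\begin{rem}[Coercive functions]
Completeness of $\M$ was used twice: to continue trajectories of finite length and
find their limits in Lemma~\ref{lem:traj}, and to show that $E$ is complete. In both
places the curve stays in a sublevel set of $f$. So the proofs also work on an
incomplete $\M$ if the sublevel sets of $f$ are compact, as they are for LQR. The
conformal change of metric in \cite[Rem.~3.7]{Sontag} is then unnecessary.
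\end{rem}

Because Theorem~\ref{thm:bundle} holds on any $\M$, contractibility can be dropped
from the hidden convexity statement in \cite[Thm.~1.10(a)]{BCR} and in the first
part of \cite[Thm.~4.8]{Sontag}.

\begin{cor}[Hidden convexity without contractibility]
Under \eqref{eq:sgl}, there is a complete metric on $\M$ in which $f$ is geodesically
convex and $\|\nabla f\|^2=2h$.
\end{cor}

\begin{proof}
Identify $\M$ with $NS$ by $L$. Give the fibers the inner products
$\langle\,\cdot\,,H_p\,\cdot\,\rangle$, and choose a linear connection that preserves
them. Let $G=G_{\rm hor}+G_{\rm vert}$ be the metric that makes the horizontal and
vertical spaces orthogonal, and uses the metric of $S$ on the former and these inner
products on the latter.

The function $h$ is half the squared fiber norm, so it is constant along horizontal
curves. Its $G$-gradient is therefore the radial field $\xi$ of the bundle, and
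$G(\xi,\xi)=2h$. The flow of $\xi$ preserves $G_{\rm hor}$ and multiplies
$G_{\rm vert}$ by $e^{2t}$. So the Hessian of $h$, which is half the Lie derivative
of $G$ along $\xi$, equals $G_{\rm vert}\succeq0$. Finally, $\pi$ and $\sqrt{2h}$ are
$1$-Lipschitz for $G$, and $S$ is complete because it is closed in $\M$. Hence
$G$-bounded sets are relatively compact, and $G$ is complete.
\end{proof}

At large values of $h$, the hypothesis serves only to make gradient trajectories
converge and to make $E$ complete. The second property can fail while the first holds.

\begin{ex}[An incomplete radial field]
On $\R$ let $f(x)=(e^x-1)^2$, so that $f'^2=4e^{2x}f$. Then $f'^2\ge f$ on
$\{f\le\frac14\}$, and all negative gradient trajectories converge to $0$. Here
$E=2f/f'=1-e^{-x}$, whose trajectories in $x<0$ reach $-\infty$ in finite time. The
normal form fails too: since $f<1$ on $(-\infty,0]$, it is not the square of a
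diffeomorphism of $\R$.

The range of $f$ is $[0,\infty)$. Each positive level set consists of one or two
regular points, so $|f'|$ has a positive minimum on it. The infimum of $|f'|$ over
$\{\frac12\le f\le1\}$ is zero. So this is a counterexample of the kind asked about
in the first question of \cite[\S8]{Sontag}.
\end{ex}

\section{Discussion}

The proof turns on the symmetry of the identity
$\langle\nabla f,\nabla V\rangle=2h$. Read along the flow of $-\nabla f$, it is a
linear equation for $V$, solved by an integral. Read along the flow of $E$, it says
that $h$ is homogeneous of degree two. No choices enter $V$, $E$ or $L$, so the normal
form of Theorem~\ref{thm:bundle} is equivariant under every isometry of $\M$ that
preserves $f$.

Two limitations should be stated. We use $C^\infty$ smoothness freely, as the theorem
permits, so our derivation of the Morse--Bott property does not replace the $C^2$
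results of \cite{RB}. We also give no bounds on the derivatives of $L$ away from $S$.
These leave two questions.
\begin{enumerate}
\item If $f$ is only $C^r$, what is the best regularity of the normal form?
\item Can the explicit formulas \eqref{eq:E} and \eqref{eq:L} give the quantitative
control on $\psi$ that is asked for in \cite{BCR,Sontag}?
\end{enumerate}

\subsection*{Acknowledgment}

Theorem~\ref{thm:main} is due to Boumal, Criscitiello and Rebjock in the globally
P\L{} case and to Sontag in the semiglobal case. The passage from a radial vector
field to a normal form is due to Bursztyn, Lima and Meinrenken.

\end{document}
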